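# A Short Proof and a Correction of a Convergence Theorem for Sliding Mode Control of Grid-Connected Microgrids

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the sliding mode control laws with which Fooladivanda, Zholbaryssov, and Domínguez-García steer a grid-connected microgrid toward a frequency regulation target. Their main theorem asserts convergence to an optimal solution of a convex scheduling problem whenever two gains, $\alpha$ and $\beta$, are at least an explicit constant $\xi$. We give a short argument that splits a flow into paths and uses neither Lagrange multipliers nor sliding mode theory. Throughout, the problem is feasible and the gains are positive. We obtain convergence from every initial state, with the original constants, if there is one tie-line, or if the scheduled exchange is feasible and the regulation requests share a sign. Without some restriction the theorem is false, as a four-bus example shows. We prove that $\alpha\ge2\xi$ and $\beta\ge\xi$ always suffice, that the factor two cannot be lowered, and that our argument covers every instance in which the original assertion is true.**

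***Index Terms*—Microgrids, sliding mode control, exact penalty functions, flow decomposition.**

## I. Introduction

A grid-connected microgrid can sell frequency regulation by varying the power it exchanges over its tie-lines. To do so, it must coordinate its generators and loads without overloading any line. The authors in [1] model this task as a convex quadratic program and solve it with decentralized switching control laws. One gain, $\alpha$, enforces the operating limits, and another, $\beta$, enforces power balance. Their main result [1, Theorem 1] states that the laws converge to an optimal solution if $\alpha,\beta\ge\xi$, where $\xi$ bounds the marginal cost of a tracking error.

Laws of this kind are subgradient flows of a penalty function. They go back to Korovin and Utkin [2], [3], and the authors in [4] apply them to traffic engineering. Convergence of convex subgradient flows is due to Bruck [5], and the relation between exact penalties and Lagrange multipliers is also classical [6]. Explicit gains require a further estimate. For economic dispatch without line limits, the authors in [7] use a penalty weight exceeding twice the largest marginal cost. The authors in [8] bound the multipliers of problems with affine and box constraints. More recently, the authors in [9] analyze a different sliding mode solver, in which the multipliers are state variables.

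The only argument we know for the theorem itself is the one in [1]. It imports four lemmas and an exact penalty theorem from [3], and then estimates the multipliers by summing stationarity equations along a path from a generator or load to a tie-line. Replacing [3] with [5] and [6] would still leave this estimate to be proved.

In this paper, we dispense with multipliers. We split the difference between an arbitrary point and an optimal one into paths, and check one scalar inequality on each path. Convergence then follows by differentiating a squared distance. Both devices are classical. The decomposition is that of Ford and Fulkerson [10], used as in the standard proof of the negative cycle optimality criterion [11]. The distance argument is that of Opial [12] and Bruck [5]. The idea that $\xi$ should be read off paths comes from [1]. We prove everything we need, quoting only the existence of trajectories.

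We make three contributions, all for a feasible problem and positive gains. First, we give an elementary proof of the theorem with its original constants, equality included, in two settings: one tie-line, or any number of tie-lines with a feasible scheduled exchange and regulation requests of one sign. Second, we show that the unrestricted statement in [1] is false, and that replacing $\alpha\ge\xi$ with $\alpha\ge2\xi$ repairs it with the best possible factor. Third, we show that the one condition our proof adds to $\alpha,\beta\ge\xi$ is necessary, so no true case of the original statement is lost.

Sections II and III describe the network and the optimization problem. Section IV gives the control laws and our results, Section V gives the counterexample, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries

We first write all the variables of [1] as one flow on a graph, and then fix notation for paths.

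### A. Physical Layer Model

The set of buses $\mathcal N$ is partitioned into generator buses $\mathcal N^{(G)}$, load buses $\mathcal N^{(L)}$, and tie-line buses $\mathcal N^{(T)}\ne\emptyset$. The variables are the generator outputs $g_i$, the loads $\ell_i$, the tie-line exports $p_i$, and the flows $f_a$ on the arbitrarily oriented lines.

Attach to each bus $i$ a new vertex $i'$, called its *terminal*. At a generator bus, the new edge is $(i',i)$ and carries $g_i$. At a load or tie-line bus, it is $(i,i')$ and carries $\ell_i$ or $p_i$. The vector $x=(g,\ell,p,f)$ then has one entry $x_a$ for each edge $a$ of the enlarged graph. Let $I_a=[\underline x_a,\overline x_a]$ be the interval to which [1, (19)–(21), (31)] confine this entry. For $p_i$, it is $[\underline p_i,\overline p_i]$.

Let $b_v(x)$ be the inflow minus the outflow at vertex $v$. Power balance at bus $i$ reads $b_i(x)=0$. At a tie-line terminal, $b_{i'}(x)=p_i$.

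### B. Paths and Cycles

Paths and cycles are simple and may traverse edges in either direction. For a path or cycle $P$, let $\chi^P$ equal $1$ on edges traversed forward, $-1$ on edges traversed backward, and $0$ elsewhere. For a path, $b_v(\chi^P)$ is $-1$ at the first vertex, $1$ at the last, and $0$ elsewhere. For a cycle, it vanishes everywhere.

## III. Problem Statement

Let $p_i^0$ be the scheduled exchange and $r_i$ the regulation request on tie-line $i$, both held fixed, and put $c_i=p_i^0+r_i$. After the substitution $p=p^0+\Delta p$, the relaxed scheduling problem of [1] is

$$\mathbf M_1^{(r)}:\quad \min_x\ C(x)=\|p-c\|^2\quad\text{subject to}\quad b_i(x)=0\ \ \forall i\in\mathcal N,\quad x_a\in I_a\ \ \forall a. \tag{1}$$

The constant in [1, Theorem 1] is

$$\xi=2\max_{i\in\mathcal N^{(T)}}\{\overline p_i-c_i,\ c_i-\underline p_i\}. \tag{2}$$

We assume that (1) is feasible, as any claim of convergence to an optimal solution must. The feasible set is compact, so we can fix an optimal solution $x^\star$.

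Assign the *price* $\pi_{i'}=2(p_i^\star-c_i)$ to each tie-line terminal, and $\pi_v=0$ to every other vertex. By (2), $|\pi_v|\le\xi$ for all $v$. Expanding the square gives, for every $x$,

$$C(x)=C(x^\star)+\sum_v\pi_v\,b_v(x-x^\star)+\|p-p^\star\|^2. \tag{3}$$

An edge $a$ of a path is *blocked* if $x^\star$ is at its limit in the direction of travel. That is, either $a$ is traversed forward and $x_a^\star=\overline x_a$, or it is traversed backward and $x_a^\star=\underline x_a$. Let $n(P)$ be the number of blocked edges of $P$.

## IV. The Decentralized Control Laws

### A. Control Laws and Trajectories

With common gains $\alpha$ and $\beta$, the laws [1, (34)–(47)] are

$$\begin{aligned}
\dot g_i&=-\alpha\sigma_a-\beta u_i,\\
\dot\ell_i&=-\alpha\sigma_a+\beta u_i,\\
\dot p_i&=-\alpha\sigma_a+\beta u_i-2(p_i-c_i),\\
\dot f_a&=-\alpha\sigma_a+\beta(u_i-u_j),\qquad a=(i,j),
\end{aligned}\tag{4}$$

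where $a$ always denotes the edge carrying the variable on the left. Here $u_i$ is the sign of $b_i(x)$, and $\sigma_a$ is $-1$, $0$, or $1$ according as $x_a$ is below, inside, or above $I_a$. We take $\alpha,\beta>0$. This already follows from $\alpha,\beta\ge\xi$ unless every tie-line interval is a single point.

At a switching point, $u_i$ and $\sigma_a$ may take any value between their one-sided limits. A *trajectory* is a locally absolutely continuous function on $[0,\infty)$ that satisfies (4) almost everywhere. This includes all Filippov solutions. A trajectory exists from every initial state, because the right-hand side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly [13, §7].

Define the penalized cost

$$F(x)=C(x)+\alpha\sum_a\operatorname{dist}(x_a,I_a)+\beta\sum_{i\in\mathcal N}|b_i(x)|. \tag{5}$$

The number $\sigma_a$ is a subgradient of $\operatorname{dist}(\cdot,I_a)$ at $x_a$, and $u_i$ is a subgradient of $|\cdot|$ at $b_i(x)$. Hence (4) makes $-\dot x$ a subgradient of $F$ at $x$. For every fixed $z$ and almost every $t$, therefore,

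$$\frac{d}{dt}\,\frac12\|x(t)-z\|^2=\langle-\dot x(t),\,z-x(t)\rangle\le F(z)-F(x(t)). \tag{6}$$

### B. Convergence

The assertion of [1, Theorem 1] is that $\alpha,\beta\ge\xi$ alone implies convergence to an optimal solution. Whether it does is decided by the following condition:

$$\pi_v-\pi_w\le\alpha\,n(P)\quad\text{for every path $P$ from a terminal $v$ to a terminal $w$ with } n(P)\ge1. \tag{7}$$

**Theorem 1.** *Let $\mathbf M_1^{(r)}$ be feasible, and let the positive gains satisfy $\alpha\ge\xi$ and $\beta\ge\xi$. If (7) holds, then every trajectory of (4) converges, as $t\to\infty$, to an optimal solution of $\mathbf M_1^{(r)}$. Condition (7) holds in each of the following cases:*

*(a) there is one tie-line;*

*(b) $\alpha\ge2\xi$;*

*(c) some feasible point has $p=p^0$, and the $r_i$ are all nonnegative or all nonpositive.*

None of the three cases requires knowledge of $x^\star$. The system simulated in [1] has one tie-line. The sign condition in (c) is automatic in the market model of [1], where the $r_i$ are shares of a single signal. In that model, the original constants are thus valid whenever the microgrid can deliver its own schedule.

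The next result shows that Theorem 1 omits no instance in which the original assertion is true.

**Proposition 1.** *Let $\mathbf M_1^{(r)}$ be feasible and $\alpha,\beta>0$. If (7) fails, then no trajectory of (4) converges to an optimal solution.*

The proof in [1] ends by mentioning convergence in finite time. The theorem there does not claim this, and it does not hold in general. Take one generator bus joined to one tie-line bus, with $c$ interior to all three intervals. Near $c$, the choice $\beta u=(\tfrac23,\tfrac43)(p-c)$ gives a trajectory with $g=f=p$ and $\dot p=-\tfrac23(p-c)$. If $p(0)\neq c$, it never reaches the optimum.

## V. A Four-Bus Counterexample

Let bus 1 be a generator bus, bus 2 a load bus, and buses 3 and 4 tie-line buses. The lines are $(1,3)$, $(3,4)$, and $(4,2)$. The network is a tree, so the relaxation in [1] leaves the line limits unchanged. For $0<\delta<1$, impose

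$$1\le g_1\le2,\quad \ell_2=1,\quad |p_3|,|p_4|\le1,\quad |f_{13}|,|f_{42}|\le2,\quad |f_{34}|\le\delta,$$

and let $p^0=r=0$. Then $\xi=2$.

Every feasible point has $p_3=g_1-f_{34}\ge1-\delta$ and $p_4=f_{34}-1\le-(1-\delta)$. Both bounds are attained at $g_1=1$, $f_{34}=\delta$, which is therefore the optimum. The only blocked edge of the path $3',3,4,4'$ is $(3,4)$, and

$$\pi_{3'}-\pi_{4'}=4(1-\delta).$$

Given any $0<\alpha<2\xi=4$, choose $\delta<1-\alpha/4$. Then (7) fails, and by Proposition 1 no trajectory converges to the optimum, whatever the value of $\beta$. Hence [1, Theorem 1] is false as stated, and the factor two in case (b) cannot be lowered. The offending path joins two tie-lines, a type of path that the argument in [1] does not examine.

The failure can also be checked directly in (4). Take $\delta=\tfrac14$ and $\alpha=\beta=2$. The point

$$g_1=\ell_2=f_{13}=f_{42}=1,\qquad f_{34}=p_3=-p_4=\tfrac12$$

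is an equilibrium, with $u_1=u_3=\tfrac12$ and $u_2=u_4=-\tfrac12$. Here $\sigma_a=-\tfrac12$ on the generator and load edges, $\sigma_a=1$ on $(3,4)$, and $\sigma_a=0$ elsewhere. At this equilibrium, line $(3,4)$ carries twice its limit.

## VI. Conclusion

We reduced the convergence of the control laws of [1] to one inequality per path. For a feasible problem and positive gains $\alpha,\beta\ge\xi$, the laws converge to an optimal solution exactly when (7) holds. This confirms the original constants for one tie-line, and for a feasible schedule with requests of one sign. In general, two tie-lines can pull in opposite directions across a congested line, and the uniform threshold for $\alpha$ is $2\xi$.

## Appendix

We prove Theorem 1 and then Proposition 1. The only auxiliary fact is the flow decomposition lemma [10], [11, Theorem 3.5], whose proof we include.

**Lemma 1.** *Every vector $y$ indexed by the edges is a finite sum $\sum_P\theta_P\chi^P$ over paths and cycles, with $\theta_P>0$, such that:*

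*(i) $\chi_a^P\,y_a>0$ for every edge $a$ of every $P$;*

*(ii) each path runs from a vertex with $b_v(y)<0$ to a vertex with $b_w(y)>0$.*

*Proof.* Let $y\ne0$, and direct each edge with $y_a\ne0$ along the flow $y$. If these edges contain a directed cycle, call it $P$. Otherwise, let $P$ be a maximal directed path, so that no flow enters its first vertex and none leaves its last. Subtract $\theta_P\chi^P$ from $y$, where $\theta_P=\min_{a\in P}|y_a|$. This zeroes an edge, and each $y_a$ or $b_v(y)$ that changes moves toward zero without passing it. Induct on the number of nonzero edges. ∎

### Proof of Theorem 1

Let $P$ be a path from a terminal $v$ to a terminal $w$. If $n(P)=0$, then $x^\star+\varepsilon\chi^P$ is feasible for small $\varepsilon>0$. By (3), its cost is $C(x^\star)+\varepsilon(\pi_w-\pi_v)+O(\varepsilon^2)$. Since $x^\star$ is optimal,

$$n(P)=0\quad\Longrightarrow\quad\pi_v\le\pi_w. \tag{8}$$

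**Step 1 (a lower bound on $F$):** We show that (7) implies

$$F(x)\ge F(x^\star)+\|p-p^\star\|^2\quad\text{for all }x. \tag{9}$$

Apply Lemma 1 to $y=x-x^\star$, and let $m(P)$ be the number of ends of a path $P$ that are buses. By (i), $|y_a|=\sum_{P\ni a}\theta_P$, and $\operatorname{dist}(x_a,I_a)=|y_a|$ whenever $a$ is a blocked edge of one of the paths. By (ii), at each bus $i$, the number $|b_i(x)|=|b_i(y)|$ is the total weight of the paths with an end at $i$. Together with (3) and (5), this gives

$$F(x)-F(x^\star)-\|p-p^\star\|^2\ \ge\sum_{\text{paths }P:\,v\to w}\theta_P\big[\pi_w-\pi_v+\alpha\,n(P)+\beta\,m(P)\big].$$

Every bracket is nonnegative. If $m(P)\ge1$, one end has price zero, so $|\pi_w-\pi_v|\le\xi\le\beta$. If $m(P)=0$, both ends are terminals, and (7) or (8) applies. This proves (9).

**Step 2 (convergence):** Take $z=x^\star$ in (6). By (9), the trajectory is bounded, and the nonnegative function $F(x(t))-F(x^\star)$ has integral at most $\frac12\|x(0)-x^\star\|^2$. Hence there are times $t_k\to\infty$ along which $x(t_k)$ tends to a point $\hat x$ with $F(\hat x)=F(x^\star)$.

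By (9), $\hat p=p^\star$, so $C(\hat x)=C(x^\star)=F(\hat x)$. The penalty terms in (5) therefore vanish at $\hat x$, and $\hat x$ is feasible and optimal. Now (6) with $z=\hat x$ shows that $\|x(t)-\hat x\|$ is nonincreasing. It tends to zero along $t_k$, so $x(t)\to\hat x$.

**Step 3 (the three cases):** For (7), it suffices that any two prices differ by at most $\alpha$. Recall that $|\pi_v|\le\xi$. In case (a), at most one price is nonzero, so the differences are at most $\xi\le\alpha$. In case (b), they are at most $2\xi\le\alpha$.

In case (c), we show that the prices share a sign, so that the differences are again at most $\xi$. Let $x^0$ be feasible with exports $p^0$, and apply Lemma 1 to $y=x^0-x^\star$. Since both points are feasible, every path in the decomposition joins two terminals and has no blocked edge. By (8), its first price is at most its last. At each tie-line terminal,

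$$b_{i'}(y)=p_i^0-p_i^\star=-r_i-\tfrac12\pi_{i'}.$$

Suppose that all $r_i\ge0$. Then every vertex $v$ of positive price has $b_v(y)<0$, so it starts a path and ends none. Yet a path starting at such a vertex must end at a vertex of positive price. Hence no price is positive.

Suppose instead that all $r_i\le0$. Then every vertex of negative price ends a path and starts none. Yet a path ending at such a vertex must start at a vertex of negative price. Hence no price is negative. ∎

### Proof of Proposition 1

Let a path $P$ from $v$ to $w$ violate (7), and put $z=x^\star+\varepsilon\chi^P$. For small $\varepsilon>0$, the point $z$ is balanced at every bus and violates only the limits of the blocked edges, each by $\varepsilon$. Thus, by (3), for small enough $\varepsilon$,

$$F(z)=F(x^\star)+\varepsilon\big[\pi_w-\pi_v+\alpha\,n(P)\big]+O(\varepsilon^2)<F(x^\star).$$

If a trajectory converged to an optimal solution, the right-hand side of (6) would tend to the negative constant $F(z)-F(x^\star)$. Then $\|x(t)-z\|^2$ would eventually be negative, which is impossible. ∎
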